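\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\err}{\mathrm{err}}
\newcommand{\herr}{\widehat{\mathrm{err}}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\title{Flatness and Balance: The Sample Complexity of\\ Positively Scale-Invariant Flat Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yi et al.\ \cite{Yi} introduced positively scale-invariant (PSI) flatness and proposed that minima of ReLU networks generalize well when they are PSI-flat and have balanced basis path values. We determine in what sense this is true. Consider a fully connected network with $m$ weights and $L$ hidden layers of width $H$. Suppose that its basis path values lie within a ratio $\kappa$, and that its training error stays zero when every weight changes by a factor of up to $e^{\pm\eta}$. For depths between a constant and $H^{0.9}$, we prove that the sample complexity of such minima is
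\[
\Theta\Big(m\cdot\min\Big\{\log\tfrac1\eta+\log\log\kappa,\ L\log H\Big\}\Big).
\]
In a wide regime we also find the leading constant of their capacity. Thus neither flatness nor balance alone improves on the VC dimension, while together they do. We then show that if a fraction $\alpha$ of each layer stays active on the training data, the width can be replaced by $\alpha^{-1}\mathrm{poly}(\kappa/\eta)$, up to logarithmic factors. This bound holds for the trained network itself and is linear in the depth. Its dependence on $L$ and $\alpha$ is optimal, and a polynomial dependence on $\kappa$ and $1/\eta$ is necessary.
\end{abstract}

\section{Introduction}

Deep ReLU networks often generalize from far fewer samples than their VC dimension suggests. A long-standing explanation is that training finds flat minima \cite{HS,Keskar}. Dinh et al.\ \cite{Dinh} objected that rescaling the hidden nodes changes the usual measures of flatness without changing the function.

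Yi et al.\ \cite{Yi} answered this objection by measuring flatness through the values of basis paths \cite{Meng}, which rescaling leaves fixed. They bounded this flatness in terms of the ratio $\kappa$ between the largest and the smallest basis path value, and concluded that balanced minima should be flatter and generalize better. Their bound grows like $\kappa^{2L}$ and with the number of paths. It also needs a radius so small that no activation changes, and it controls the error of a randomly perturbed network. So the underlying question remains: \emph{how many samples do scale-invariant flatness and balance actually save?}

We first answer this question for a fixed architecture (Theorem \ref{thm:cap}). A minimum with relative flat radius $\eta$ and ratio $\kappa$ can store
\begin{equation}\label{eq:b}
b=\log_2\frac{\ln\kappa}{\eta}
\end{equation}
labels per weight, up to a constant factor, until the VC dimension is reached. In a wide regime the constant factor is $1+o(1)$. The upper bound is a counting argument. The main work is to show that a network can read almost all of these bits out of its own weights while every weight is being perturbed. It follows that minima of \emph{constant} flat radius can have the capacity of the whole architecture, up to a constant factor. So can minima with $\kappa\le2$.

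We then turn to networks with more weights than samples. The networks that attain the capacity above activate very few nodes on each input, and we show that this is the only obstruction. If a fraction $\alpha$ of each layer stays active, a flat and balanced network of any width generalizes like one of width about $\alpha^{-1}\mathrm{poly}(\kappa/\eta)$ (Theorem \ref{thm:wide}). None of the three hypotheses can be dropped (Theorem \ref{thm:widelower}).

\subsection{Related Work}

Hochreiter and Schmidhuber \cite{HS} related the volume of a flat region to description length. Multiplicative perturbations with a log-uniform prior appear in \cite{Kingma,AS}. Theorem \ref{thm:count} is a form of this classical argument, and our contribution there is to prove that it is tight. Other invariant measures are studied in \cite{Tsuzuku,Kwon,Miyagawa}. The neighborhood we use is essentially the elementwise adaptive one of \cite{Kwon}, whose link to generalization was questioned empirically in \cite{Andr}. For particular data models, both negative \cite{Wen} and positive \cite{Vardhan} results on flat minima are known.

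The sharpness bounds of \cite{Foret,Kwon} depend on the number of parameters. The all-layer margin bound of Wei and Ma \cite{WM} contains the square root of the width or an entrywise $\ell_1$ norm. The size-independent bounds of \cite{GRS} contain a product of norms over the layers. Our proof of Theorem \ref{thm:wide} takes the simultaneous perturbation of all layers from \cite{WM}. It also builds on compression \cite{Arora} and on the idea of transferring noise resilience from training data to test data \cite{NK}.

Bartlett et al.\ \cite{BHLM} proved that the VC dimension is $O(mL\log m)$. They obtained a nearly matching lower bound by bit extraction, following \cite{BMM}. Their networks keep information in the low-order digits of the weights and are therefore extremely sharp. We carry out bit extraction on the \emph{logarithms} of the weights, where relative errors only add up.

\section{Background}

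\subsection{Basis Paths and Their Ratio}

We study the networks
\[
f_w(x)=W_{L+1}\big(W_L\cdots(W_1x)^+\cdots\big)^+,\qquad x\in\mathbb R^d,
\]
with $L$ hidden layers of width $H$, one output and $m$ weights. Here $u^+=\max(u,0)$ entrywise, and a node is \emph{active} if its value is positive. Labels are $\pm1$. We write $\err(w)=\Pr[yf_w(x)\le0]$, and $\herr(w)$ for the error on $n$ independent training examples. The letters $c,C$ denote positive absolute constants.

Following \cite{Meng}, the \emph{skeleton} consists of the diagonals of $W_2,\dots,W_L$, all of $W_{L+1}$, and one incoming edge of each first-layer node. When $d=H$ we take the diagonal of $W_1$. A \emph{basis path} is a path from an input to the output with at most one edge outside the skeleton. Its value is the product of its weights. If $v$ is the vector of basis path values, the \emph{ratio} is
\[
\kappa(w)=\max_i|v_i|\big/\min_i|v_i|.
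\]
Every edge lies on a basis path, so a finite ratio forces all weights to be nonzero.

Suppose that the diagonal entries of $W_2,\dots,W_L$ all have magnitude $\omega$. Let $s_i$ be the skeleton weight entering first-layer node $i$. Then the basis path values have magnitudes
\begin{equation}\label{eq:values}
\omega^{L-1}|W_1(j,i)W_{L+1}(j)|\qquad\text{and}\qquad
\omega^{L-2}|s_iW_l(j,i)W_{L+1}(j)|\quad(2\le l\le L,\ i\ne j).
\end{equation}
Given a network of finite ratio, we can rescale its hidden nodes, from the last layer to the first, so that $\omega=1$ and $|W_{L+1}(j)|=1$. We can then multiply $W_1$ by a positive constant so that $\min_i|v_i|=1$. No prediction changes. We call the result the \emph{normal form}. By \eqref{eq:values}, in normal form the magnitude of every weight is $1$, some $|v_i|$, or some $|v_i/v_j|$. In particular it lies in $[1/\kappa(w),\kappa(w)]$.

\subsection{Relative PSI-flatness}

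A ball of fixed Euclidean radius says nothing about a classifier, since multiplying $v$ by a large constant makes that radius negligible. We therefore use a relative radius.

\begin{definition}
Let $N_\eta(w)$ be the set of networks obtained by multiplying each weight of $w$ by its own factor in $[e^{-\eta},e^{\eta}]$. The relative PSI-flatness of $w$ is
\[
F_\eta(w)=\max_{w'\in N_\eta(w)}\herr(w')-\herr(w).
\]
\end{definition}

These perturbations commute with rescaling, so $F_\eta$ is a PSI-variable in the sense of \cite{Yi}. They change each path value by a factor of at most $e^{\pm(L+1)\eta}$. Hence the ball $B_2(v,\eps)$ of \cite{Yi} contains the image of $N_\eta(w)$ when $\eps\ge(e^{(L+1)\eta}-1)\|v\|_2$, and our upper bounds apply to that definition as well.

\section{Capacity of PSI-flat Minima}

In this section $b$ is given by \eqref{eq:b}. We begin with the upper bound.

\begin{theorem}\label{thm:count}
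Let $0<\eta\le1$, $\kappa\ge2$ and $D=m(b+3)+\ln(1/\delta)$. With probability at least $1-\delta$, every $w$ with $\kappa(w)\le\kappa$ satisfies
\[
\err(w)\le\herr(w)+F_\eta(w)+\sqrt{D/(2n)}.
\]
Also with probability at least $1-\delta$, every such $w$ with $\herr(w)=F_\eta(w)=0$ has $\err(w)\le D/n$.
\end{theorem}

\noindent\textbf{Proof.} We work in normal form, where $\ln|v_i|\in[0,\ln\kappa]$. Cut this interval into $\lceil2\ln\kappa/\eta\rceil$ pieces of length at most $\eta/2$. A \emph{cell} specifies the sign of every weight and the piece containing every $\ln|v_i|$. There are at most $2^{m(b+3)}$ cells. By the description of the normal form, the cell of $w$ is contained in $N_\eta(w)$.

Fix a nonempty cell. Let $E$ be the supremum of $\err$ on it and $\widehat E$ the maximum of $\herr$. For every fixed $w^*$ in the cell, $\widehat E\ge\herr(w^*)$. Letting $\err(w^*)$ tend to $E$, we get $\Pr[\widehat E<E-t]\le e^{-2nt^2}$ by Hoeffding's inequality, and $\Pr[\widehat E=0]\le e^{-nE}$. Every $w$ in the cell has $\err(w)\le E$ and $\widehat E\le\herr(w)+F_\eta(w)$. A union bound over the cells gives both claims.\done

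\begin{definition}
The capacity $\capa(\eta,\kappa)$ is the largest size of a set of inputs on which every labeling admits a network with $\herr(w)=F_\eta(w)=0$ and $\kappa(w)\le\kappa$.
\end{definition}

\begin{theorem}\label{thm:cap}
Let $d=H$, $C\le L\le H^{0.9}$, $0<\eta\le c$ and $\kappa\ge2$. Then
\[
c\,m\min\{b,L\log H\}\le\capa(\eta,\kappa)\le C\,m\min\{b,L\log H\}.
\]
If moreover $\kappa\ge\eta^{-14}$, $L\to\infty$, $b\to\infty$ and $b=o(L\log H)$, then
\[
\capa(\eta,\kappa)=(1+o(1))\,m\log_2\frac{\ln\kappa}{\eta}.
\]
\end{theorem}

The capacity is the sample complexity up to a constant factor. With $n\ge C\capa$ examples, with high probability every minimum with $\herr=F_\eta=0$ and ratio at most $\kappa$ has error below $0.1$, by Theorem \ref{thm:count} or by the VC bound. With $n\le\capa/2$, take the uniform distribution on a set attaining the capacity. Every sample then admits such a minimum with error at least $1/2$. If the labeling is chosen at random, no learning rule has expected error below $1/4$.

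Three special cases describe the roles of flatness and balance.
\begin{itemize}
\item \emph{Flatness alone.} For constant $\eta$ and unrestricted $\kappa$, the capacity is $\Theta(mL\log H)$, the order of the VC dimension.
\item \emph{Balance alone.} For $\kappa=2$ and unrestricted $\eta$, the same is true.
\item \emph{Both.} For constant $\eta$ and $\kappa$, the capacity is $\Theta(m)$. In general, doubling $\ln\kappa$ has the same effect on $b$ as halving the flat radius.
\end{itemize}

The lower bound rests on a sparse network that tolerates two kinds of error. A \emph{template} is a network with $d=H$ and a marked \emph{reference node} in each of the layers $0,\dots,L$. Its inputs are nonnegative, with reference coordinate $1$. An \emph{$\eps$-run} on $x$ is a computation
\[
h_0=x,\qquad h_\lambda=(W'_\lambda h_{\lambda-1}+e_\lambda)^+\quad(1\le\lambda\le L),\qquad \text{output}=W'_{L+1}h_L+e_{L+1}.
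\]
Here $w'\in N_\eps(w)$ and $\|e_\lambda\|_\infty\le\eps\rho_{\lambda-1}$, where $\rho_\lambda$ is the reference coordinate of $h_\lambda$.

\begin{lemma}\label{lem:template}
There is an absolute constant $C_1$ for which the following holds. Let $H\ge C$, $\eps\le c$ and $R\ge4$, and put $M=10R^2/\eps$. Let $k,T\ge1$ be integers with
\[
2^k\le H^{0.05},\qquad 2T+6\le L\le2H^{0.9},\qquad C_1\eps T2^{kT}\le\ln R.
\]
Then there are $(1-O(H^{-0.05}))H^2(L-2T-5)kT$ inputs such that every labeling of them has a template with these properties.
\begin{enumerate}
\item[(a)] The matrices $W_1,\dots,W_L$ have zero diagonals, and their nonzero entries have magnitudes in $[1/M,M]$. The entries of $W_{L+1}$ are $\pm1$. Each hidden reference node receives only the previous reference node, with weight $1$.
\item[(b)] In every $\eps$-run on one of these inputs, the output has the sign of the label. In each layer at most $M$ nodes are active, each with value at most $M\rho_\lambda$, and $\rho_\lambda/\rho_{\lambda-1}\in[e^{-3\eps},e^{3\eps}]$.
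\end{enumerate}
\end{lemma}

The template stores a word $U$ of $kT$ bits in a single weight $\exp(\Delta(U+\frac12))$. To remove the leading digit, it compares the signal with fixed thresholds and divides by the appropriate one. Each such step adds only $O(\eps)$ to the error in the logarithm, so a spacing $\Delta=O(T\eps)$ is enough. The full construction is in Appendix \ref{app:template}.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:cap}.}

\noindent\textbf{Step 1: upper bounds.} Networks that realize different labelings with zero flatness lie in different cells. Hence $\capa\le m(b+3)$. The capacity is also at most the VC dimension, which is $O(mL\log m)=O(mL\log H)$ by \cite{BHLM}.

\medskip\noindent\textbf{Step 2: choice of $k$ and $T$.} We will use templates of width $H'=H$ or $H'=\lfloor H/2\rfloor$. Put $k_*=\lfloor0.05\log_2H'\rfloor$. Let $b_0$ be an integer with
\begin{equation}\label{eq:b0}
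1\le b_0\le k_*L/8,\qquad C_1\eps b_02^{b_0}\le\ln R.
\end{equation}
Then $T=\lceil b_0/k_*\rceil$ and $k=\lfloor b_0/T\rfloor$ satisfy the hypotheses of Lemma \ref{lem:template}. Moreover $kT\ge\max\{b_0/2,\,b_0-T\}$ and $L-2T-5\ge L/2$. So the lemma supplies at least $cmb_0$ inputs. It remains to remove the zero weights while keeping the ratio at most $\kappa$.

\medskip\noindent\textbf{Step 3: the case $\kappa\ge\eta^{-14}$.} Take $H'=H$, $\eps=\eta$ and $R=\kappa^{1/14}\ge1/\eps$. Replace every zero weight by $\omega=\eps/(4M^2)$. Under any perturbation in $N_\eta$, the new weights add at most $2\omega M^2\rho_{\lambda-1}=\eps\rho_{\lambda-1}/2$ to a pre-activation. By induction on the layers, the computation is an $\eps$-run, so its output has the correct sign. All diagonal entries equal $\omega$, and \eqref{eq:values} gives
\[
\kappa(w)\le M/\omega=4000R^6/\eps^4\le R^{14}=\kappa.
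\]
Condition \eqref{eq:b0} holds for $b_0=\lfloor\min\{b-\log_2(14C_1b),\,k_*L/8\}\rfloor$, which proves the lower bound in this case. In the asymptotic regime of the theorem we have $b_0=(1-o(1))b$, $T=o(b)$ and $T=o(L)$. The number of inputs is then $(1-o(1))LH^2b=(1-o(1))mb$.

\medskip\noindent\textbf{Step 4: the case $2\le\kappa<\eta^{-14}$.} Now $b\le2\log_2(1/\eta)$. Take $H'=\lfloor H/2\rfloor$, $R=4$ and $\eps=\eta^{1/7}$, so that $M=160/\eps$. Condition \eqref{eq:b0} holds for $b_0=\lfloor\min\{b/20,\,k_*L/8\}\rfloor$.

Replace every input and hidden node by two twins. Both twins of node $j$ receive weight $W_\lambda(j,i)+3M$ from the first twin of node $i$ and weight $-3M$ from the second. Twins in the last hidden layer keep their output weight. If $H$ is odd, the spare input is zero, and all edges touching a spare node get weight $-3M$, except for an output weight $1$. The spare hidden nodes are then never active. All entries of $W_1,\dots,W_L$ now have magnitudes in $[2M,4M]$, and the diagonal entries have magnitude $3M$. By \eqref{eq:values}, $\kappa(w)\le2$.

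Fix a perturbation in $N_\eta$, and let $h_\lambda$ and $\bar h_\lambda$ be the values of the first and second twins. We claim that both $h_\lambda$ and $\bar h_\lambda$ continue $h_0,\dots,h_{\lambda-1}$ as an $\eps$-run of the template, and that
\[
\|h_\lambda-\bar h_\lambda\|_\infty\le50\eta M^3\rho_\lambda.
\]
We have $h_0=\bar h_0$. Assume the claim for $\lambda-1$. By (b), the values in that layer sum to at most $3M^2\rho_{\lambda-1}$. So the perturbation moves each pre-activation by at most $2\eta\cdot4M\cdot3M^2\rho_{\lambda-1}=24\eta M^3\rho_{\lambda-1}$. Twins have equal unperturbed pre-activations, which gives the displayed bound. Their common unperturbed pre-activation differs from that of the template by
\[
3M\Big|\sum_i(h_{\lambda-1,i}-\bar h_{\lambda-1,i})\Big|\le3M\cdot2M\cdot50\eta M^3\rho_{\lambda-1}.
\]
The total error is at most $324\eta M^5\rho_{\lambda-1}$, which is below $\eps\rho_{\lambda-1}$ because $\eta=\eps^7$ and $\eps$ is small. This proves the claim. The output is the sum of the outputs of two $\eps$-runs, so it has the correct sign.\done

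\section{Generalization Error Bound for Wide Networks}

Theorem \ref{thm:cap} shows that flatness and balance cannot bring the sample complexity below the order of $m$. One further PSI quantity can.

\begin{definition}
An example $(x,y)$ is $(\eta,\alpha)$-secure for $w$ if every network in $N_\eta(w)$ classifies it correctly and has at least $\alpha H$ active nodes in each hidden layer on input $x$.
\end{definition}

All training examples are secure exactly when $\herr(w)=F_\eta(w)=0$ and the fraction of active nodes stays at least $\alpha$ throughout the flat region. No assumption is made about activations on test inputs.

\begin{theorem}\label{thm:wide}
Let $\eta,\alpha\in(0,1]$ and $\kappa\ge1$. Put
\[
K=\min\Big\{H,\ \Big\lceil\frac C\alpha\Big(\frac{\kappa^2}{\eta}\Big)^5\ln^2(2dH)\Big\rceil\Big\},\qquad
D=C(dK+LK^2)\ln\frac{2\kappa}\eta+\ln\frac1\delta.
\]
Let $\hat p(w)$ be the fraction of training examples that are not $(\eta,\alpha)$-secure for $w$. With probability at least $1-\delta$, every $w$ with $\kappa(w)\le\kappa$ satisfies
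\[
\err(w)\le\hat p(w)+\sqrt{D/(2n)}.
\]
Also with probability at least $1-\delta$, every such $w$ with $\hat p(w)=0$ has $\err(w)\le D/n$.
\end{theorem}

The effective width $K$ does not depend on the depth, and it depends on the true width only through a logarithm. The next theorem, proved in Appendix \ref{app:lower}, shows that all three parameters are needed.

\begin{theorem}\label{thm:widelower}
Let $\eta\le c$, $\kappa\ge C$, $\alpha\le1/8$ and $K_0=\lfloor c_1\alpha^{-1}\sqrt{\kappa/\eta}\rfloor$, where $c_1>0$ is an absolute constant. Let $d=K_0$, $H\ge2K_0$ and $C\le L\le K_0^{0.9}$. Then there are at least $cLK_0^2$ inputs such that, for every labeling, some network with $\kappa(w)\le\kappa$ makes all of them $(\eta,\alpha)$-secure.
\end{theorem}

For constant $\kappa$ and $\eta$, the two theorems give a sample complexity of order $L/\alpha^2$ in this range, up to a factor $\ln^4H$. They also show that the ratio plays two different roles. Its cost is doubly logarithmic at a fixed width, but polynomial when the width is unrestricted.

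To prove Theorem \ref{thm:wide}, we show that a narrow subnetwork has nearly the same robustness as the whole network on every input. Consider a network with matrices $A_1,\dots,A_{L+1}$. An \emph{$r$-trajectory} of $x\neq0$ is a sequence with
\[
p_0=x/\|x\|_1,\qquad\|u_l-A_lp_{l-1}\|_\infty\le r\quad(l\le L+1),\qquad p_l=u_l^+/\|u_l^+\|_1\quad(l\le L).
\]
It stops early if some $u_l^+$ with $l\le L$ vanishes. For $\mu>0$, call $(x,y)$ \emph{$(r,\mu)$-safe} if $x\ne0$ and every $r$-trajectory has two properties: the coordinates of $u_l^+$ have mean at least $\mu$ for all $l\le L$, and $yu_{L+1}>0$.

\begin{lemma}\label{lem:sub}
Let all $A_l$ have entries in $[-1,1]$, and let $0<\gamma\le1/100$ and $0<\nu\le1$. There is a subnetwork with
$K'=\min\{H,\lceil C\gamma^{-4}\nu^{-1}\ln^2(2dH)\rceil\}$
nodes in each hidden layer for which the following holds. For all $r\in[0,1]$ and $\mu\ge\nu$, an example that is $(r+12\gamma,2\mu)$-safe for either of the two networks is $(r,\mu)$-safe for the other.
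\end{lemma}

\noindent\textbf{Proof.}

\noindent\textbf{Step 1: sampling a layer.} Fix $l\le L$ and consider two sets of functions on $[H]$:
\[
\mathcal Z=\{A_lp+s\mathbf 1:\|p\|_1\le1,\ |s|\le2\},\qquad
\mathcal G=\{A_{l+1}^{\top}\xi+s\mathbf 1:\|\xi\|_1\le1,\ |s|\le2\}.
\]
Each has a $\gamma$-net in $\ell_\infty$ of size $\exp(C\gamma^{-2}\ln^2(2dH))$. This is Maurey's argument \cite{Pisier}. Write $p$ as the mean of a random vector in $\{0,\pm e_i\}$. By Hoeffding's inequality, some average of $C\gamma^{-2}\ln(2H)$ such vectors approximates all coordinates of $A_lp$ within $\gamma/2$. Then round $s$. The same applies to $\xi$.

For net points $\hat z$ and $\hat g$, the function $\varphi=(\hat z+\gamma)^+(\hat g+\gamma)^+$ takes values in $[0,10]$. Let $J_l$ be a random subset of $[H]$ of size $K'$. Bernstein's inequality remains valid without replacement \cite{Hoeffding}. It gives
\[
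|\E_{J_l}\varphi-\E_{[H]}\varphi|\le\tfrac\gamma2(\E_{[H]}\varphi+\nu)
\]
except with probability $2e^{-cK'\gamma^2\nu}$, where $\E_J$ is the average over $J$. If $K'=H$ the inequality is trivial. So some $J_l$ works for all net points. If $\hat z$ and $\hat g$ approximate $z$ and $g$, then $z^+g^+\le\varphi\le(z+2\gamma)^+(g+2\gamma)^+$. Therefore
\begin{equation}\label{eq:close}
\E_P[z^+g^+]\le(1+\gamma)\,\E_Q[(z+2\gamma)^+(g+2\gamma)^+]+\gamma\nu\qquad(z\in\mathcal Z,\ g\in\mathcal G),
\end{equation}
both for $(P,Q)=(J_l,[H])$ and for $(P,Q)=([H],J_l)$. The sets $J_l$ define the subnetwork.

\medskip\noindent\textbf{Step 2: following a trajectory.} Suppose that the example is $(r+12\gamma,2\mu)$-safe for one network, and let $(u_l,p_l)$ be an $r$-trajectory of the other. We extend the vectors $p_l$ of the subnetwork by zeros. We will construct an $(r+12\gamma)$-trajectory $(u'_l,p'_l)$ of the safe network such that
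\begin{equation}\label{eq:track}
\|A_{l+1}p_l-A_{l+1}p'_l\|_\infty\le10\gamma,
\end{equation}
where $A_{l+1}$ is the full matrix. This is trivial for $l=0$.

Assume it for $l-1$. Let $Q$ be the set of nodes of layer $l$ in the safe network, and $P$ the set in the other. Put $z=A_lp_{l-1}$, $r'=r+2\gamma$ and $h=u_l^+$. On $P$ we have $(z-r)^+\le h\le(z+r)^+$. Every vector on $Q$ within $r'$ of $z$ is a legal choice of $u'_l$. In particular, safety gives $\E_Q(z-r')^+\ge2\mu$. By \eqref{eq:close} with $g=\mathbf1$,
\[
2\mu\le(1+\gamma)(1+2\gamma)\,\E_P(z-r)^++\gamma\nu.
\]
Hence $\E_Ph\ge\mu$, which is the required bound on the mean in layer $l$.

\medskip\noindent\textbf{Step 3: choosing $u'_l$ by duality.} The choices above let $h'=(u'_l)^+$ range over the box $(z-r')^+\le h'\le(z+r')^+$ on $Q$. The resulting vectors $A_{l+1}p'_l$ form a compact convex set, since this set is the image of the box under a linear-fractional map with positive denominator.

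Suppose that none of them satisfies \eqref{eq:track}. By separation there is a $\xi$ with $\|\xi\|_1=1$ and $\xi^\top A_{l+1}p_l>s+10\gamma$, where $s\in[-1,1]$ is the maximum of $\xi^\top A_{l+1}p'_l$ over the box. Put $g=A_{l+1}^\top\xi-s\mathbf1$, so that $|g|\le2$. Then
\begin{equation}\label{eq:sep}
\E_P[hg]>10\gamma\,\E_Ph,
\end{equation}
while $\E_Q[h'g]\le0$ on the whole box. Take $h'$ maximal where $g>0$ and minimal elsewhere. This gives $\E_Q[(z+r')^+g^+]\le\E_Q[(z-r')^+(-g)^+]$. Applying \eqref{eq:close} once in each direction, we obtain
\begin{align*}
\E_P[h(g-2\gamma)^+]&\le(1+\gamma)\,\E_Q[(z+r')^+g^+]+\gamma\nu\\
&\le(1+\gamma)\,\E_Q[(z-r')^+(-g)^+]+\gamma\nu\\
&\le(1+\gamma)^2\,\E_P[h(2\gamma-g)^+]+3\gamma\nu.
\end{align*}
Now subtract $\E_P[h(2\gamma-g)^+]$ and use $\nu\le\E_Ph$:
\[
\E_P[h(g-2\gamma)]\le(2\gamma+\gamma^2)(2+2\gamma)\,\E_Ph+3\gamma\nu\le8\gamma\,\E_Ph.
\]
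This contradicts \eqref{eq:sep}, so \eqref{eq:track} can be met in every layer. Finally, $u_{L+1}$ is within $r+10\gamma$ of $A_{L+1}p'_L$. It is therefore a legal last step for the safe network, and $yu_{L+1}>0$.\done

\noindent\textbf{Proof of Theorem \ref{thm:wide}.} Put $w$ in normal form and let $A_l=W_l/\kappa$. All entries then have magnitudes in $[\kappa^{-2},1]$. Set
\[
\Gamma=\eta/(4\kappa^2),\qquad\gamma=\Gamma/26,\qquad\nu=\alpha\Gamma/4.
\]
If $\|p\|_1=1$, then $\sum_i|A_l(j,i)p_i|\ge\kappa^{-2}$ for every row $j$. Multiplying the entries of that row by suitable factors in $[1-\eta/2,1+\eta/2]\subset[e^{-\eta},e^\eta]$ can therefore shift $(A_lp)_j$ by any amount up to $2\Gamma$. So every $2\Gamma$-trajectory is, up to a positive factor in each layer, the computation of a network in $N_\eta(w)$.

Let $(x,y)$ be secure and take a $\Gamma$-trajectory. We may lower all coordinates of $u_l$ by a further $\Gamma$, and at least $\alpha H$ of them must stay positive. Hence $u_l^+$ has mean at least $\alpha\Gamma$. The output sign is also correct, so the example is $(26\gamma,4\nu)$-safe.

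Take the subnetwork of Lemma \ref{lem:sub}, whose width is $K$. Round its entries, each by at most $\gamma$, to a fixed grid of at most $2+1/\gamma$ values. An $r$-trajectory before or after rounding is an $(r+\gamma)$-trajectory of the other version. Thus, for every example,
\begin{align*}
\text{secure for }w&\ \Longrightarrow\ (14\gamma,2\nu)\text{-safe for the subnetwork}\\
&\ \Longrightarrow\ (13\gamma,2\nu)\text{-safe for the rounded subnetwork}\\
&\ \Longrightarrow\ (12\gamma,2\nu)\text{-safe for the subnetwork}\\
&\ \Longrightarrow\ (0,\nu)\text{-safe for the full network}\ \Longrightarrow\ yf_w(x)>0.
\end{align*}
Let $S_w$ be the set of examples that satisfy the second line. Its complement has empirical measure at most $\hat p(w)$ and probability at least $\err(w)$. The sets $S_w$ belong to a fixed family of at most $(2+1/\gamma)^{dK+LK^2}$ sets. A union bound over this family, as in Theorem \ref{thm:count}, gives both claims.\done

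\section{Conclusion}

PSI-flatness and balanced basis path values control generalization jointly, and neither does so alone. At a fixed width they determine the capacity through the single number $\ln\kappa/\eta$. With dense activations, they reduce a network of any width to a narrow one.

Our lower bounds are worst-case over distributions, and they do not describe the minima that a particular training algorithm finds. Two quantitative questions remain open. One is the exact power of $\kappa$ and of $1/\eta$ in the effective width, where Theorems \ref{thm:wide} and \ref{thm:widelower} leave a polynomial gap. The other is the capacity when the depth exceeds the width.

\begin{thebibliography}{99}\small
\bibitem{AS} A. Achille and S. Soatto. Emergence of invariance and disentanglement in deep representations. \emph{JMLR}, 2018.
\bibitem{Andr} M. Andriushchenko, F. Croce, M. M\"uller, M. Hein, and N. Flammarion. A modern look at the relationship between sharpness and generalization. \emph{ICML}, 2023.
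\bibitem{Arora} S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem{BMM} P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 1998.
\bibitem{Dinh} L. Dinh, R. Pascanu, S. Bengio, and Y. Bengio. Sharp minima can generalize for deep nets. \emph{ICML}, 2017.
\bibitem{Foret} P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.
\bibitem{GRS} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{HS} S. Hochreiter and J. Schmidhuber. Flat minima. \emph{Neural Computation}, 1997.
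\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem{Keskar} N. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy, and P. Tang. On large-batch training for deep learning: generalization gap and sharp minima. \emph{ICLR}, 2017.
\bibitem{Kingma} D. Kingma, T. Salimans, and M. Welling. Variational dropout and the local reparameterization trick. \emph{NeurIPS}, 2015.
\bibitem{Kwon} J. Kwon, J. Kim, H. Park, and I. Choi. ASAM: adaptive sharpness-aware minimization for scale-invariant learning of deep neural networks. \emph{ICML}, 2021.
\bibitem{Meng} Q. Meng et al. $\mathcal G$-SGD: optimizing ReLU neural networks in its positively scale-invariant space. \emph{ICLR}, 2019.
\bibitem{Miyagawa} T. Miyagawa. Symmetry-quotient flatness and generalization. arXiv:2609.31634, 2026.
\bibitem{NK} V. Nagarajan and J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. \emph{ICLR}, 2019.
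\bibitem{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{Tsuzuku} Y. Tsuzuku, I. Sato, and M. Sugiyama. Normalized flat minima: exploring scale invariant definition of flat minima for neural networks using PAC-Bayesian analysis. \emph{ICML}, 2020.
\bibitem{Vardhan} H. Vardhan, H. Taheri, and A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.
\bibitem{WM} C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.
\bibitem{Wen} K. Wen, Z. Li, and T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. \emph{NeurIPS}, 2023.
\bibitem{Yi} M. Yi, Q. Meng, W. Chen, Z.-M. Ma, and T.-Y. Liu. Positively scale-invariant flatness of ReLU neural networks. arXiv:1903.02237, 2019.
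\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{lem:template}}\label{app:template}

Each reference node copies the previous one, so $\rho_\lambda/\rho_{\lambda-1}\in[e^{-3\eps},e^{3\eps}]$. Divide each layer of a run by its reference value. The reference then equals $1$ and supplies constant terms. After this division, weights are perturbed by factors of at most $e^{\pm4\eps}$, and additive errors are at most $2\eps$. All constants in $O(\eps)$ below are absolute and independent of $C_1$.

Put $q=2^k$ and $\Delta=C_1T\eps$, so that $\exp(\Delta q^T)\le R$. The first $H_1$ positions of each layer are \emph{memory nodes}. All other nodes described below are \emph{control nodes}. There will be $O(L+\sqrt H+Tq)=O(H^{0.95})$ of them per layer. We place the control nodes of even and odd layers in disjoint positions, and take $H_1=H-O(H^{0.95})$.

There is one input for each tuple $(l,i,j,t,\beta)$ with
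\[
3\le l\le L-2T-3,\qquad i\ne j\in[H_1],\qquad t\in[T],\qquad\beta\in[k].
\]
This gives the stated number of inputs. Given a labeling, define the integer $U_{lij}\in[0,q^T)$ as follows: bit $\beta$ of its $t$-th most significant base-$q$ digit is $1$ exactly when $(l,i,j,t,\beta)$ has label $+1$. Steps 1--4 describe the nodes that appear in each layer $\lambda\le L-1$.

\medskip\noindent\textbf{Step 1: bits and vetoes.} A \emph{bit} is a pair of nodes, and its value is their difference. It is \emph{off} if both nodes vanish. It is \emph{on} if both are at most $4$ and its value is $1+O(\eps)$. For a linear form $u$ in the previous layer, define the bit
\[
\langle u\rangle=\big((4u-1)^+,\,(4u-2)^+\big).
\]
If all terms of $u$ vanish, this bit is off. If $u\in[0.9,1.1]$ and its nonzero terms come from one bit or one node, the two pre-activations are $4u-1+O(\eps)$ and $4u-2+O(\eps)$. The new bit is then on, with an error bound that does not depend on the previous error. So bits can be copied through any number of layers.

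Write $i$ and $j$ with two digits each in base $\lceil\sqrt H\rceil$. The input encodes $l,t,\beta$ and these four digits in seven one-hot registers of bits, with $(1,0)$ standing for on. Its other coordinates vanish, apart from the reference. The registers are copied from layer to layer.

A bit \emph{vetoes} a node of the next layer if its value enters that node with coefficient $-M$. An off bit contributes exactly zero, and an on bit contributes at most $-M/2$. By induction on the layers, Steps 2--4 show that all node values are at most $R$ and that the remaining input to any node is at most $2R^2<M/2$. So a node vetoed by an on bit vanishes. A node is \emph{enabled for} certain values of a register if all other bits of that register veto it.

\medskip\noindent\textbf{Step 2: reading one weight.} Layer $\lambda$ contains a second copy of the digits of $i$, enabled for $l=\lambda+2$, and a second copy of the digits of $j$, enabled for $l=\lambda+1$. Call these bits \emph{selectors}. In the input layer they are off.

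Memory node $u$ of layer $\lambda$ is enabled for $l\in\{\lambda,\lambda+1\}$. It is also vetoed by every selector of layer $\lambda-1$ that disagrees with the digits of $u$. It receives the bit ``$l=\lambda+1$'' with coefficient $1$, when that bit exists. If $3\le\lambda\le L-2T-3$, it also receives each memory node $u'\ne u$ of the previous layer with weight
\[
\exp\big(\Delta(U_{\lambda u'u}+\tfrac12)\big)\in[1,R].
\]
On input $(l,i,j,t,\beta)$, only two memory nodes are active. Node $i$ of layer $l-1$ has value $1+O(\eps)$. Node $j$ of layer $l$ has value $\exp(\Delta(U+\frac12)+O(\eps))$, where $U=U_{lij}$.

\medskip\noindent\textbf{Step 3: extracting digits.} For each stage $\tau\in[T]$, every layer $\lambda$ contains two groups of nodes. The first is enabled for $l=\lambda-2\tau+1$ and the second for $l=\lambda-2\tau$. So stage $\tau$ runs only in layers $l+2\tau-1$ and $l+2\tau$. Its input $a$ is a sum over the preceding layer: of the memory nodes if $\tau=1$, and of the second group of stage $\tau-1$ otherwise.

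Let $\theta_r=\exp(\Delta rq^{T-\tau})\in[1,R]$ for $0\le r\le q$. For $0\le r<q$, the two groups are
\begin{gather*}
a'=a^+,\qquad \mathrm{lo}_r=(\theta_r-a)^+,\qquad \mathrm{hi}_r=(a-\theta_{r+1})^+,\\
o_r=\big(a'/\theta_r-M(\mathrm{lo}_r+\mathrm{hi}_r)\big)^+.
\end{gather*}
Put $U_\tau=U\bmod q^{T-\tau+1}$. We claim that the input of stage $\tau$ satisfies
\begin{equation}\label{eq:inv}
\big|\ln a-\Delta(U_\tau+\tfrac12)\big|\le C_2\tau\eps
\end{equation}
for an absolute constant $C_2$. For $\tau=T+1$, here $a$ means the output of stage $T$. We choose $C_1\ge\max\{8C_2,44\}$, so that the right side is at most $\Delta/4$.

Step 2 gives \eqref{eq:inv} for $\tau=1$. Assume it for $\tau$, and let $r_*$ be the $\tau$-th digit of $U$. Then
\[
\theta_{r_*}e^{\Delta/4}\le a\le\theta_{r_*+1}e^{-\Delta/4}.
\]
In particular $1\le a\le R$. Every comparison of $a$ with a threshold therefore keeps its sign under the errors. Its magnitude is at least $e^{\Delta/4-4\eps}-e^{4\eps}-2\eps\ge\eps$. Hence $\mathrm{lo}_{r_*}=\mathrm{hi}_{r_*}=0$, while $\mathrm{lo}_r+\mathrm{hi}_r\ge\eps$ for $r\ne r_*$. Since $M\eps=10R^2$, we get $o_r=0$ for $r\neq r_*$. Since $a/\theta_{r_*}\ge1$, the additive errors in $a'$ and $o_{r_*}$ are also relative errors of size $O(\eps)$. So $o_{r_*}=e^{O(\eps)}a/\theta_{r_*}$. This proves \eqref{eq:inv} for $\tau+1$, and hence also $1\le o_{r_*}\le R$.

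\medskip\noindent\textbf{Step 4: keeping the answer.} For $\tau\in[T]$ and $\beta'\in[k]$, layer $\lambda$ contains a \emph{flag}
\[
\Big(1-4\sum_{r:\ \text{bit $\beta'$ of $r$ is }0}o_r\Big)^+,
\]
which reads stage $\tau$. It is enabled for $l=\lambda-2\tau-1$, $t=\tau$ and $\beta=\beta'$. Exactly one flag in the network escapes all vetoes, and it lies in layer $l+2t+1\le L-2$. It equals $1+O(\eps)$ if the label is $+1$, and $0$ otherwise.

A final bit $z$ starts off and is updated to $\langle z+\text{the sum of the flags}\rangle$. In layer $L-1$ it is on if the label is $+1$, and off otherwise. Layer $L$ uses only the reference and the node $(4z-1)^+$.

Every unused hidden node receives weight $-1$ from the reference and so vanishes. We omit this edge when it is diagonal. That leaves at most one unused node per layer with no inputs, and its value is at most $2\eps$. The output weight is $-1$ on the reference and $+1$ elsewhere. The output is therefore $2+O(\eps)$ for label $+1$ and $-1+O(\eps)$ for label $-1$.

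A diagonal edge either joins two memory positions or has an unused endpoint, and in both cases its weight is zero. All nonzero weights have magnitudes in $[1/R,M]$. At most $2q+25\le M$ nodes per layer are active, each with value at most $R$. This proves (a) and (b).\done

\section{Proof of Theorem \ref{thm:widelower}}\label{app:lower}

Apply Lemma \ref{lem:template} with width $K_0$, $k=T=1$, $R=4$ and a small absolute constant $\eps$. We may assume $\eta\le\eps$. This gives at least $cLK_0^2$ inputs. Both $M$ and $\omega=\eps/(4M^2)$ are now absolute constants. Replace the zero weights by $\omega$, and put $\omega'=M/\sqrt{\omega\kappa}$. For large $\kappa$ we have $\omega'\le\omega$ and $K_0\ge1/\alpha$.

Each hidden layer of the wide network has three kinds of nodes.
\begin{itemize}
\item There are $N=\lfloor H/(2K_0)\rfloor$ \emph{copies} of each template node, in the same positions in every layer. Edges among inputs, copies and the output carry the template weights.
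\item There are $N'=2\lceil\alpha H/2\rceil\le2\alpha H$ \emph{background} nodes, with the same incoming weights as a copy of the reference. Half of them send weight $\omega'$ to all copies and background nodes of the next layer, or to the output. The other half send $-\omega'$. Even and odd layers use disjoint positions for them, which is possible since $N'\le H/4$.
\item The remaining nodes are \emph{idle}. All edges touching them have weight $-\omega$, except that edges to the output have weight $1$. They are never active.
\end{itemize}
All diagonal entries of $W_2,\dots,W_L$ have magnitude $\omega$. By \eqref{eq:values},
\[
\kappa(w)\le\frac M\omega\cdot\frac M{\omega'}\cdot\frac1{\omega'}=\kappa.
\]

Fix a perturbation in $N_\eta(w)$, and divide the values in layer $\lambda\ge1$ by $N^{\lambda-1}$. Put
\[
X=\omega'N'/N\le8\omega'\alpha K_0\le8Mc_1/\sqrt{\omega\eta}.
\]
We show three things by induction on the layers. The averages over copies form an $\eps$-run of the template. The background values lie in $(0,2\rho_\lambda]$. Any two background values differ by at most $10\eta(1+X)\rho_\lambda$.

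Assume this for layer $\lambda-1$; the input layer has no background. The two halves of the background have opposite signs. So its total contribution to a node that is not idle is at most
\[
\big(5\eta X(1+X)+4\eta X\big)\rho_{\lambda-1}\le\eps\rho_{\lambda-1}/2
\]
in magnitude, provided that $c_1$ is small. The weights $\omega$ contribute at most another $\eps\rho_{\lambda-1}/2$. Activations are nonnegative, so the perturbed edges from the copies of one node act on their average as a single perturbed edge. Hence each copy takes a value that an $\eps$-run allows. The allowed values form an interval, so the average over copies is allowed too.

Each background node takes a value allowed for the reference, and such values lie in $(0,2\rho_\lambda]$. All background nodes have the same unperturbed pre-activation, whose terms have total magnitude at most $(2+2X)\rho_{\lambda-1}$. They therefore differ by at most $4\eta(2+2X)\rho_{\lambda-1}\le10\eta(1+X)\rho_\lambda$. This completes the induction.

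The same estimate applies to the output, which consequently has the correct sign. The background keeps at least $\alpha H$ nodes active in every hidden layer. So all the examples are $(\eta,\alpha)$-secure.\done

\end{document}
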